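\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ineq}{\preccurlyeq}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\cone}{\mathord{\downarrow}}
\newcommand{\prv}[1]{\lvert #1\rvert_{\Sigma}}
\newcommand{\val}[2][\Sigma]{\lVert #2\rVert_{#1}}

\begin{document}

\title{Completeness of fuzzy inequational logic\\ via graded inclusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
  We give a short, self-contained proof of Vychodil's theorem that fuzzy
  inequational logic is Pavelka-style complete. As in the original, the
  degrees come from any complete residuated lattice, the function symbols
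  have finite arities, and the theory is any fuzzy set of inequalities.
  We interpret each term by the fuzzy set of its provable lower bounds.
  Degrees of provability then become degrees of inclusion of fuzzy sets,
  and the proof needs neither closure operators nor a theory of factor
  algebras.
\end{abstract}

\section{Introduction}\label{sec:intro}
In this paper, we simplify the proof of the main theorem of fuzzy inequational
logic. The logic was introduced by Vychodil~\cite{Vy:Fil}. Its formulas are
inequalities $s \ineq t$ between terms, and its theories are fuzzy sets
$\Sigma$ of formulas with degrees in a complete residuated lattice. In the
manner of Pavelka~\cite{Pav}, a theory gives each formula a \emph{degree of
semantic entailment} $\val{s \ineq t}$ and a \emph{degree of provability}
$\prv{s \ineq t}$. The completeness theorem \cite[Theorem~3]{Vy:Fil} states
that the two are equal.

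The original proof compares a semantic and a syntactic closure of $\Sigma$,
and it imports two pieces of theory. Pavelka's general theorem identifies the
syntactic closure with the degrees of provability. A model is then supplied
by the factorization of algebras with fuzzy orders \cite[Lemma~4]{Vy:Awfo},
which in turn rests on the factorization of algebras with fuzzy
equalities~\cite{BeVy:Awfe}.

Our proof uses neither. We assign to a term $t$ its \emph{cone} $\cone t$,
the fuzzy set to which a term $r$ belongs to degree $\prv{r \ineq t}$,
and we observe that
\begin{align*}
  \prv{s \ineq t} =
  \text{the degree to which $\cone s$ is included in $\cone t$.}
\end{align*}
Graded inclusion is a fuzzy order on any collection of fuzzy sets, so no order
has to be constructed. The rule of compatibility makes the cones an algebra,
and one use of the rule of invariance shows that this algebra is a model of
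$\Sigma$. The argument starts from the definitions and relies on no cited
result.

The closest earlier work, besides~\cite{Vy:Fil}, is Belohlavek's completeness
theorem for fuzzy equational logic~\cite{Be:Fel}. Both descend from Birkhoff's
theorem~\cite{Bir}, cf.~\cite{Bloom} for ordered algebras. Related quantitative
logics, with different rules and assumptions, are proved complete by means of
classes of provably equivalent terms in~\cite{DaNe,MPP,MSV}. From Birkhoff's
method we keep the plan of building a model from syntax and lifting its
valuations to substitutions. The representation of a fuzzy preorder by
inclusion of cones is also known: it is the Yoneda lemma in Lawvere's
setting~\cite{Law} and underlies Valverde's representation theorem~\cite{Val}.
Interpreting an expression by what provably entails it is familiar from phase
semantics~\cite{Oka}. Our contribution is the use of these ideas to shorten
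the proof of Vychodil's theorem. The model we obtain is isomorphic to his;
what becomes simpler is its construction and verification, see
Remark~\ref{rem:compare}.

Sections~\ref{sec:prelim} and~\ref{sec:synsem} recall the definitions.
Section~\ref{sec:compl} contains the proof. In Section~\ref{sec:appl}, we
apply the same argument to fuzzy equalities and to similarity-based fuzzy
orders.

\section{Preliminaries}\label{sec:prelim}
This section fixes the structures of degrees and the structures in which
formulas are evaluated.

\subsection{Complete Residuated Lattices}
Throughout, $\bL = \langle L,\wedge,\vee,\otimes,\rightarrow,0,1\rangle$ is
a \emph{complete residuated lattice}. That is, $L$ is a complete lattice with
bounds $0$ and $1$, the operation $\otimes$ is associative and commutative
with unit $1$, and $a \otimes b \leq c$ is equivalent to
$a \leq b \rightarrow c$ (adjointness). An empty $\otimes$-product equals $1$.
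By adjointness, $1 \rightarrow a = a$, and $a \rightarrow b = 1$ iff
$a \leq b$. Moreover,
\begin{align}
  \textstyle
  \bigl(\bigvee_{i \in I}a_i\bigr) \otimes b = \bigvee_{i \in I}(a_i \otimes b),
  \label{eqn:dist}
\end{align}
since either side is at most $c$ iff $a_i \leq b \rightarrow c$ for all
$i \in I$. In particular, $\otimes$ is monotone.

An \emph{$\bL$-set} in $U$ is a map $U \to L$, and a binary
\emph{$\bL$-relation} on $U$ is an $\bL$-set in $U \times U$. For $\bL$-sets
$P,Q$ in $U$, the \emph{degree of inclusion} of $P$ in $Q$ is
\begin{align}
  S(P,Q) = \textstyle\bigwedge_{u \in U}\bigl(P(u) \rightarrow Q(u)\bigr).
  \label{eqn:S}
\end{align}
It equals $1$ iff $P(u) \leq Q(u)$ for all $u \in U$. Hence,
\begin{align}
  S(P,Q) = S(Q,P) = 1 \quad\text{iff}\quad P = Q.
  \label{eqn:Ssep}
\end{align}

\subsection{Algebras with Fuzzy Order}
Let $F$ be a set of function symbols of finite arities. An \emph{algebra with
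$\bL$-order}~\cite{Vy:Awfo} is an algebra $\bM$ of type $F$ on a non-empty
set $M$, together with a binary $\bL$-relation $\ineq^{\bM}$ on $M$ such that
\begin{gather}
  (p \ineq^{\bM} q) = (q \ineq^{\bM} p) = 1 \quad\text{iff}\quad p = q,
  \label{eqn:Sep} \\
  (p \ineq^{\bM} q) \otimes (q \ineq^{\bM} u) \leq (p \ineq^{\bM} u),
  \label{eqn:Tra} \\
  \textstyle\bigotimes_{i=1}^n (p_i \ineq^{\bM} q_i) \leq
  \bigl(f^{\bM}(p_1,\ldots,p_n) \ineq^{\bM} f^{\bM}(q_1,\ldots,q_n)\bigr)
  \label{eqn:Com}
\end{gather}
for all $p,q,u,p_i,q_i \in M$ and every $n$-ary $f \in F$.
By a \emph{homomorphism} we mean an ordinary homomorphism of algebras
of type $F$.

\section{Syntax and Semantics of Fuzzy Inequational Logic}\label{sec:synsem}
We recall the logic of~\cite{Vy:Fil}, first its semantics and then its
deductive system.

\subsection{Formulas, Models, and Semantic Entailment}
Let $X$ be any set of variables, possibly finite or empty, and let $T$ be the
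set of terms of type $F$ over $X$. We assume $T \ne \emptyset$, since there
are no formulas otherwise, and we denote the term algebra by $\bT$.
A \emph{formula} is an expression $s \ineq t$ with $s,t \in T$.
A \emph{theory} is a map $\Sigma\colon T \times T \to L$.

A valuation $X \to M$ extends uniquely to a homomorphism
$g\colon \bT \to \bM$, and $g(t)$ is the value of $t$ under the valuation.
It depends only on the values of the variables which occur in $t$. We identify
valuations with these homomorphisms. The degree to which $s \ineq t$ is
\emph{true} in an algebra $\bM$ with $\bL$-order is thus
\begin{align*}
  \val[\bM]{s \ineq t} =
  \textstyle\bigwedge_{g\colon \bT \to \bM}\bigl(g(s) \ineq^{\bM} g(t)\bigr).
\end{align*}
We call $\bM$ a \emph{model} of $\Sigma$ if
$\Sigma(s,t) \leq \val[\bM]{s \ineq t}$ for all $s,t \in T$.
The \emph{degree of semantic entailment} is
\begin{align*}
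  \val{s \ineq t} = \textstyle\bigwedge
  \bigl\{\val[\bM]{s \ineq t};\, \bM \text{ is a model of } \Sigma\bigr\}.
\end{align*}

\subsection{Proofs and Provability Degrees}
A \emph{proof} from $\Sigma$ is a finite sequence of pairs
$\langle s \ineq t,a\rangle$ with $a \in L$. Each pair is an
\emph{assumption}, meaning $a = \Sigma(s,t)$; or an \emph{axiom}, meaning
$a = 1$ if $s = t$ and $a = 0$ otherwise; or it is inferred from earlier
pairs by one of the rules
\begin{align*}
  \mathrm{Tra}\colon\ &
  \frac{\langle r \ineq s,a\rangle,\ \langle s \ineq t,b\rangle}
       {\langle r \ineq t,a \otimes b\rangle}, \\[1ex]
  \mathrm{Com}\colon\ &
  \frac{\langle s_1 \ineq t_1,a_1\rangle,\ldots,\langle s_n \ineq t_n,a_n\rangle}
       {\langle f(s_1,\ldots,s_n) \ineq f(t_1,\ldots,t_n),
        a_1 \otimes \cdots \otimes a_n\rangle}, \\[1ex]
  \mathrm{Inv}\colon\ &
  \frac{\langle s \ineq t,a\rangle}{\langle h(s) \ineq h(t),a\rangle}
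\end{align*}
of \emph{transitivity}, \emph{compatibility}, and \emph{invariance}. Here
$f \in F$ is $n$-ary and $h\colon \bT \to \bT$ is a homomorphism, i.e.,
a substitution. We write $\Sigma \vdash \langle s \ineq t,a\rangle$ if
some proof from $\Sigma$ ends with this pair.
The \emph{degree of provability} is
\begin{align*}
  \prv{s \ineq t} = \textstyle\bigvee
  \bigl\{a \in L;\, \Sigma \vdash \langle s \ineq t,a\rangle\bigr\}.
\end{align*}

\section{Completeness of Fuzzy Inequational Logic}\label{sec:compl}
Fix a theory $\Sigma$. Soundness is the usual induction on proofs.

\begin{lemma}\label{le:sound}
  For all $s,t \in T$, we have $\prv{s \ineq t} \leq \val{s \ineq t}$.
\end{lemma}
\begin{proof}
  Let $\bM$ be a model of $\Sigma$. It suffices to show that each pair
  $\langle s \ineq t,a\rangle$ in a proof satisfies
  $a \leq \bigl(g(s) \ineq^{\bM} g(t)\bigr)$ for all $g\colon \bT \to \bM$.
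  This holds for assumptions because $\bM$ is a model, and for axioms because
  $(p \ineq^{\bM} p) = 1$. It is preserved by $\mathrm{Tra}$ and
  $\mathrm{Com}$ owing to \eqref{eqn:Tra}, \eqref{eqn:Com}, and the
  monotonicity of $\otimes$. For $\mathrm{Inv}$, apply the induction
  hypothesis to the homomorphism $r \mapsto g(h(r))$.
\end{proof}

For the converse, define the \emph{cone} of $t \in T$ as the $\bL$-set
$\cone t$ in $T$ given by
\begin{align*}
  (\cone t)(r) = \prv{r \ineq t}.
\end{align*}

\begin{lemma}\label{le:cones}
  For all terms $r,s,t,s_i,t_i$ and every $n$-ary $f \in F$, we have
  \begin{align}
    \prv{r \ineq s} \otimes \prv{s \ineq t} &\leq \prv{r \ineq t},
    \label{eqn:pTra} \\
    \textstyle\bigotimes_{i=1}^n \prv{s_i \ineq t_i}
    &\leq \prv{f(s_1,\ldots,s_n) \ineq f(t_1,\ldots,t_n)},
    \label{eqn:pCom} \\
    S(\cone s,\cone t) &= \prv{s \ineq t}.
    \label{eqn:key}
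  \end{align}
\end{lemma}
\begin{proof}
  By~\eqref{eqn:dist}, the left-hand side of~\eqref{eqn:pTra} is the supremum
  of all $a \otimes b$ such that $\Sigma \vdash \langle r \ineq s,a\rangle$ and
  $\Sigma \vdash \langle s \ineq t,b\rangle$. Concatenating the two proofs and
  applying $\mathrm{Tra}$ shows that $a \otimes b \leq \prv{r \ineq t}$.
  The same argument with $n$ proofs and $\mathrm{Com}$ gives~\eqref{eqn:pCom}.

  By definition, $S(\cone s,\cone t)$ is the infimum of the degrees
  $\prv{r \ineq s} \rightarrow \prv{r \ineq t}$ over $r \in T$. Each of them
  is at least $\prv{s \ineq t}$ by~\eqref{eqn:pTra} and adjointness. The one
  with $r = s$ equals $\prv{s \ineq t}$ because $\langle s \ineq s,1\rangle$
  is an axiom. This proves~\eqref{eqn:key}.
\end{proof}

\begin{lemma}\label{le:model}
  The set $C = \{\cone t;\, t \in T\}$ with the $\bL$-relation $S$ and the
  operations
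  \begin{align}
    f^{\bC}(\cone t_1,\ldots,\cone t_n) = \cone f(t_1,\ldots,t_n)
    \label{eqn:ops}
  \end{align}
  is an algebra $\bC$ with $\bL$-order, and $\bC$ is a model of $\Sigma$.
\end{lemma}
\begin{proof}
  Condition~\eqref{eqn:Sep} is~\eqref{eqn:Ssep}. In view of~\eqref{eqn:key},
  condition~\eqref{eqn:Tra} is~\eqref{eqn:pTra}, while~\eqref{eqn:pCom} reads
  \begin{align*}
    \textstyle\bigotimes_{i=1}^n S(\cone s_i,\cone t_i) \leq
    S\bigl(\cone f(s_1,\ldots,s_n),\cone f(t_1,\ldots,t_n)\bigr).
  \end{align*}
  If $\cone s_i = \cone t_i$ for all $i$, the left-hand side is $1$, also
  with $s_i$ and $t_i$ interchanged, so the two cones on the right are equal
  by~\eqref{eqn:Ssep}. Thus \eqref{eqn:ops} is unambiguous, and the displayed
  inequality is~\eqref{eqn:Com}. Note that \eqref{eqn:ops} makes
  $\cone\colon \bT \to \bC$ a homomorphism.

  Now take $s,t \in T$ and $g\colon \bT \to \bC$. Every element of $C$ is
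  a cone, so there is a substitution $h$ with $\cone h(x) = g(x)$ for each of
  the finitely many variables $x$ in $s$ and $t$. Then $\cone h(s) = g(s)$ and
  $\cone h(t) = g(t)$. Applying $\mathrm{Inv}$ to the assumption
  $\langle s \ineq t,\Sigma(s,t)\rangle$ and using~\eqref{eqn:key}, we get
  \begin{align*}
    \Sigma(s,t) \leq \prv{h(s) \ineq h(t)} =
    S\bigl(\cone h(s),\cone h(t)\bigr) = S\bigl(g(s),g(t)\bigr).
  \end{align*}
  Hence $\bC$ is a model of $\Sigma$.
\end{proof}

\begin{theorem}[completeness; {\cite[Theorem~3]{Vy:Fil}}]\label{th:compl}
  Let $\bL$ be a complete residuated lattice, $F$ a set of finitary function
  symbols, and $X$ a set of variables. For every theory $\Sigma$ and all
  $s,t \in T$,
  \begin{align*}
    \prv{s \ineq t} = \val{s \ineq t}.
  \end{align*}
\end{theorem}
\begin{proof}
  Evaluate $s \ineq t$ in $\bC$ under the homomorphism $\cone$.
  Lemma~\ref{le:sound}, Lemma~\ref{le:model}, and~\eqref{eqn:key} give
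  \[
    \prv{s \ineq t} \leq \val{s \ineq t} \leq \val[\bC]{s \ineq t}
    \leq S(\cone s,\cone t) = \prv{s \ineq t}. \qedhere
  \]
\end{proof}

The following remarks compare this proof with the earlier ones.

\begin{remark}\label{rem:compare}
  (a)
  The proof in~\cite{Vy:Fil} sets up two closure systems, identifies each
  closure of $\Sigma$ with the corresponding degrees, and shows that each
  closure is closed in the sense of the other. For the last step, it computes
  the whole theory of a factor algebra. We use no closure system, and we check
  only that $\bC$ satisfies $\Sigma$. In particular, we never have to show
  that the degrees of provability or of entailment are invariant under
  substitutions. What remains of Pavelka's theory \cite{Pav},
  \cite[Section~9.2]{Haj} is the induction in Lemma~\ref{le:sound} and the
  concatenation of proofs in Lemma~\ref{le:cones}.

  (b)
  One can also avoid closures by factorizing terms directly by provability,
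  as is done for metrics in~\cite{MPP}. One must then check that mutual
  provability to degree $1$ is an equivalence, that it is a congruence, that
  the degree assigned to two classes does not depend on their representatives,
  and that the resulting relation satisfies~\eqref{eqn:Sep}. With cones, the
  first and third checks do not arise and the fourth is~\eqref{eqn:Ssep}.
  The second survives as one sentence in Lemma~\ref{le:model}. The price is
  the identity~\eqref{eqn:key}. This saving is smaller than the one in~(a).

  (c)
  The algebra $\bC$ cannot be avoided by any proof which attains all
  provability degrees under one valuation. Indeed, let $\bM$ be an algebra
  with $\bL$-order and let $g\colon \bT \to \bM$ satisfy
  $\bigl(g(s) \ineq^{\bM} g(t)\bigr) = \prv{s \ineq t}$ for all $s,t \in T$.
  By \eqref{eqn:Ssep}, \eqref{eqn:Sep}, and~\eqref{eqn:key}, we have
  $g(s) = g(t)$ iff $\cone s = \cone t$, and $\cone t \mapsto g(t)$ is an
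  isomorphism of $\bC$ onto the image of $g$. In particular, $\bC$ is
  isomorphic to the factor algebra used in~\cite{Vy:Fil}.
\end{remark}

\section{Application: Equalities and Similarity-Based Orders}\label{sec:appl}
The same three lemmas cover two variants of the logic.

An \emph{algebra with $\bL$-equality}~\cite{BeVy:Awfe} is an algebra with
$\bL$-order whose $\bL$-relation is symmetric. For these structures, we
recover Belohlavek's theorem~\cite{Be:Fel}, with $\mathrm{Com}$ and
$\mathrm{Inv}$ in place of his rules of replacement and substitution.

\begin{theorem}\label{th:eq}
  Theorem~\ref{th:compl} remains true if the models are restricted to algebras
  with $\bL$-equality and one adds the rule which infers
  $\langle t \ineq s,a\rangle$ from $\langle s \ineq t,a\rangle$.
\end{theorem}
\begin{proof}
  In a symmetric model, the new rule preserves the claim in the proof of
  Lemma~\ref{le:sound}. Lemmas~\ref{le:cones} and~\ref{le:model} hold for the
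  extended system with the same proofs. The new rule gives
  $\prv{s \ineq t} = \prv{t \ineq s}$, so $S$ is symmetric on $C$
  by~\eqref{eqn:key}. Hence the proof of Theorem~\ref{th:compl} applies.
\end{proof}

In \cite[Remark~1(c)]{Vy:Fil}, Vychodil asks whether his results extend to
fuzzy orders which are $\otimes$-antisymmetric with respect to a similarity,
cf.~\cite{Bod}. We answer this for the completeness theorem when the
similarity is a part of each model and does not occur in formulas. An
\emph{algebra with similarity-based $\bL$-order} is an algebra $\bM$ with
binary $\bL$-relations $\ineq^{\bM}$ and $\approx^{\bM}$, each satisfying
\eqref{eqn:Tra} and~\eqref{eqn:Com}, such that $\approx^{\bM}$ is reflexive
and symmetric and, for all $p,q \in M$,
\begin{align}
  (p \ineq^{\bM} q) \otimes (q \ineq^{\bM} p) \leq
  (p \approx^{\bM} q) \leq (p \ineq^{\bM} q).
  \label{eqn:sim}
\end{align}

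\begin{theorem}\label{th:sim}
  Theorem~\ref{th:compl} remains true, with the same formulas and rules, if
  the models range over all algebras with similarity-based $\bL$-order.
\end{theorem}
\begin{proof}
  Of condition~\eqref{eqn:Sep}, the proof of Lemma~\ref{le:sound} uses only
  reflexivity, which follows from~\eqref{eqn:sim}. It therefore suffices to
  equip $\bC$ with a similarity. Put
  $(P \approx^{\bC} Q) = S(P,Q) \wedge S(Q,P)$. This relation is reflexive and
  symmetric. It satisfies \eqref{eqn:Tra} and~\eqref{eqn:Com} because both $S$
  and its inverse do and $\otimes$ is monotone. Finally, \eqref{eqn:sim} holds
  because $a \otimes b \leq a \wedge b \leq a$.
\end{proof}

\subsubsection*{Conclusions}
We proved the Pavelka-style completeness of fuzzy inequational logic, in its
original generality, directly from the definitions. Each part of the deductive
system has one task in the construction of the model. The axioms and
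$\mathrm{Tra}$ turn provability into inclusion of cones, $\mathrm{Com}$ makes
the cones an algebra, and $\mathrm{Inv}$ makes that algebra satisfy the theory.

\end{document}
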